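\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\rr}{{\bf R}}
\newcommand{\nn}{{\bf N}}
\newcommand{\zz}{{\bf Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proofend}{\hfill$\Box$}

\begin{document}
\parindent=0pt
\parskip=.2cm

\begin{center}
\Large\bf A short proof of input-to-state stabilization for periodic
systems in the generalized triangular form
\end{center}

\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} We study time-periodic triangular control systems with
disturbances that enter affinely. Each equation is assumed to be surjective in
the next variable and regular at the equilibrium. Dashkovskiy and Pavlichkov
showed that a smooth periodic feedback makes such a system globally
semi-uniformly input-to-state stable. We give a short, self-contained proof of
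their theorem, which needs only $C^1$ dynamics. The backstepping induction
carries a single pointwise Lyapunov inequality. Locally admissible values of the
control are joined by an explicit fast switch, and the loss during the switching
is offset by adding a small sawtooth to the Lyapunov function.

\section{INTRODUCTION}

Backstepping constructs a feedback and a Lyapunov function for a triangular
system one equation at a time \cite{tsinias,coron_praly,kkk}. For the regular
triangular systems of Korobov \cite{korobov}, each equation can be solved
smoothly for the next variable. In the generalized triangular form (GTF)
\cite{kp,pg}, the right-hand sides are only surjective in that variable. A
suitable value of the control then exists at each point, but a continuous choice
may not. Pavlichkov and Ge \cite{pg} stabilized such systems globally by
periodic feedback, assuming regularity at the equilibrium. Dashkovskiy and
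Pavlichkov \cite[Theorem 2]{dp} added disturbances and obtained input-to-state
stability (ISS), the property introduced by Sontag \cite{sontag}. Later
extensions to switched and interconnected systems \cite{dp12,pdp} are outside
the scope of this paper.

Our aim is to reprove the theorem of \cite{dp} by a much shorter argument. The
proof in \cite{dp} keeps a quadratic Lyapunov function in the backstepping
coordinates. This function need not decrease at every instant, so the induction
has to carry estimates of trajectories over a full period, for infinite
sequences of radii and disturbance levels. The feedback is assembled on a
partition of space-time into cells bounded by Lipschitz graphs. Its final
verification is referred to \cite{pg}, and ISS is then deduced from the
characterization in \cite{lwc}.

We instead change the Lyapunov function together with the feedback. The
induction hypothesis becomes a strict Hamilton--Jacobi inequality, in which
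neither trajectories nor disturbances appear. When the feedback passes from one
admissible value to another, the inequality may fail. We make these passages
brief, and we add to the Lyapunov function a small term which drops steeply in
time during each passage and recovers slowly afterwards. Both the switch and
this term are given by formula (\ref{eq.formula}). A strict inequality on a
compact set survives a small error, so the construction can be repeated patch by
patch. No cell decomposition, period estimate or characterization of ISS is
needed. Trajectories are used only once, to integrate
$\dot V\le -V+|\delta|^2$.

Several ingredients are classical. Adding the square of the backstepping error
to a Lyapunov function is the standard step of \cite{tsinias,coron_praly,kkk},
and the Hamilton--Jacobi inequality is of the kind used in $L_2$-gain theory
\cite{schaft}. Covering by patches with constant controls is used in \cite{dp}
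and goes back at least to Artstein \cite{artstein}. Sontag and Sussmann
\cite{ss} used time dependence to overcome the lack of a continuous choice.
Coron and Rosier \cite{cr} passed from control Lyapunov functions to continuous
periodic stabilizers. Karafyllis and Tsinias \cite{kt} extended their result to
time-varying systems with disturbances in a compact set, by sharing time among
the local controls and estimating trajectories. Our Theorem~\ref{T2} is a result
of the same family. Its additional feature is that it returns a smooth strict
Lyapunov function and preserves a given smooth feedback near the equilibrium,
which allows it to be iterated. Small oscillating corrections of Lyapunov
functions are familiar from averaging; see Mazenc, Malisoff and de Queiroz
\cite{mmq}. Our contribution is the pairing of switch and correction in
Lemma~\ref{L1} and the proof built on it. That proof uses no result of the cited
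papers. We know of no earlier proof along these lines, although we have not
examined the full texts of \cite{pg,dp12,pdp,cr}.

\section{PRELIMINARIES}

We write $|\cdot|$ for the Euclidean norm; ``smooth'' means $C^\infty$. The
class $\mathcal K$ consists of the continuous strictly increasing functions
$\rr_+\to\rr_+$ vanishing at $0$, and $\mathcal K_\infty$ of the unbounded ones
among them. We write $\beta\in\mathcal{KL}$ if
$\beta(\cdot,t)\in\mathcal K_\infty$ for each $t\ge0$ and $\beta(s,t)$ decreases
to $0$ as $t\to+\infty$ for each $s\ge0$. The norm of
$L_\infty[t_0,+\infty[$ is denoted by $\|\cdot\|_{t_0}$.

The notion of stability used in \cite{dp} comes from \cite{lwc}.

\begin{definition}\label{D1}{\em
A system $\dot x=F(t,x,\delta)$ is {\em semi-uniformly ISS} at $x^*$ if there
are $\beta\in\mathcal{KL}$, $\gamma,\Upsilon\in\mathcal K$ and a continuous
nondecreasing $\Upsilon_0:\rr_+\to\rr_+$ such that, for every
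$\delta\in L_\infty$, every solution with $x(t_0)=\xi$, $t_0\ge0$, exists for
all $t\ge t_0$ and satisfies
\begin{align*}
|x(t)-x^*|&\le\beta(\Upsilon_0(t_0)|\xi-x^*|,\,t-t_0)+\gamma(\|\delta\|_{t_0}),\\
|x(t)-x^*|&\le\max\{\Upsilon(|\xi-x^*|),\,\Upsilon(\|\delta\|_0)\}.
\end{align*}}
\end{definition}

Fix $T>0$. We regard $T$-periodic functions of $(t,y)\in\rr\times\rr^k$ as
functions on the cylinder
\[
X_k:=(\rr/T\zz)\times\rr^k,
\]
which carries the flat metric and whose points are denoted by $p=(t,y)$. The
symbols $\partial_t$, $\partial_i$ and $\nabla$ stand for the derivative in $t$,
the derivative in the $i$th coordinate of $y$, and the gradient in $y$. ``Near
$y=0$'' means on the compact set $\{|y|\le r\}\subset X_k$ for some $r>0$. A
$C^1$ function on $X_k$ which vanishes for $y=0$ is $O(|y|)$ near $y=0$,
uniformly in $t$.

A smooth function $V$ on $X_k$ is called a {\em Lyapunov candidate} if
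$V(t,0)=0$, $V(t,y)>0$ for $y\ne0$, and all the sets $\{V\le a\}$ are compact.
For $k\ge1$ it satisfies
\begin{equation}\label{eq.bounds}
a_1(|y|)\le V(t,y)\le a_2(|y|)
\end{equation}
with the $\mathcal K_\infty$ functions $a_1(s)=\frac{s}{1+s}\min_{|y|\ge s}V$
and $a_2(s)=s+\max_{|y|\le s}V$.

\section{MAIN RESULT}

The system under study is
\begin{equation}\label{eq.system}
\dot x_i=f_i(t,x_1,\ldots,x_{i+1})+\delta_i(t)\Phi_i(t,x_1,\ldots,x_i),
\qquad i=1,\ldots,n,
\end{equation}
with state $x=(x_1,\ldots,x_n)\in\rr^n$, control $x_{n+1}=u\in\rr$ and
disturbance $\delta=(\delta_1,\ldots,\delta_n)$. Each $\delta_i$ may be a
vector, in which case $\delta_i\Phi_i$ is a scalar product. We make three
assumptions.

\begin{enumerate}
\item[A1:] All $f_i$ and $\Phi_i$ are of class $C^1$ and $T$-periodic in $t$.
\item[A2:] For all $i$ and $(t,x_1,\ldots,x_i)$, the function
$f_i(t,x_1,\ldots,x_i,\cdot)$ maps $\rr$ onto $\rr$.
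\item[A3:] For some $x^*\in\rr^n$ and $u^*=x^*_{n+1}\in\rr$, and for all $i$
and $t$,
\[
f_i(t,x_1^*,\ldots,x_{i+1}^*)=0,\qquad
\frac{\partial f_i}{\partial x_{i+1}}(t,x_1^*,\ldots,x_{i+1}^*)\ne0 .
\]
\end{enumerate}

In \cite{dp} it is assumed in addition that the data are of class $C^{n+1}$ and
that $\Phi_i(t,x^*)=0$. We need neither condition. The time dependence of the
feedback, however, cannot be dropped, even for autonomous systems without
disturbances.

{\bf Example 1.} \cite{kp,pg,dp} The system
$\dot x_1=x_2(x_1^2+x_2^2-1)$, $\dot x_2=u$ satisfies A1--A3 at the origin.
Under any $C^1$ feedback $u(x)$ its vector field is vertical on the unit circle.
It therefore either vanishes somewhere on the circle or has index $0$ along it,
and each alternative rules out global asymptotic stability.

The following statement contains \cite[Theorem 2]{dp}.

\begin{theorem}\label{T1}
Under A1--A3 there are a smooth feedback $u(t,x)$, with $u(t+T,x)=u(t,x)$ and
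$u(t,x^*)=u^*$, and functions $\beta\in\mathcal{KL}$,
$\gamma\in\mathcal K_\infty$ with the following property. For all $t_0$,
$\xi\in\rr^n$ and $\delta\in L_\infty[t_0,+\infty[$, the solution of the
closed-loop system (\ref{eq.system}) with $x(t_0)=\xi$ exists for all $t\ge t_0$
and satisfies
\begin{equation}\label{eq.iss}
|x(t)-x^*|\le\max\{\beta(|\xi-x^*|,\,t-t_0),\ \gamma(\|\delta\|_{t_0})\}.
\end{equation}
In particular, the feedback is of class $C^\mu$ for every
$\mu\in\nn\cup\{+\infty\}$, and the closed-loop system is semi-uniformly ISS at
$x^*$.
\end{theorem}

The last assertion follows from (\ref{eq.iss}) by taking $\Upsilon_0=1$ and
$\Upsilon=\max\{\beta(\cdot,0),\gamma\}$ in Definition~\ref{D1}. Vector-valued
$x_i$ and $u$ are treated in the remark at the end of Section 4.

\section{BACKSTEPPING DESIGN}

After a translation, $x^*=0$ and $u^*=0$. Regard the first $k$ equations of
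(\ref{eq.system}) as a system with state $y=(x_1,\ldots,x_k)$ and control
$v=x_{k+1}$. For a smooth function $V$ on $X_k$ put
\begin{equation}\label{eq.H}
H_k[V](t,y,v):=\partial_tV+V+\sum_{i=1}^k
\Big(f_i\,\partial_iV+\tfrac14|\Phi_i|^2(\partial_iV)^2\Big).
\end{equation}
The control $v$ enters only through $f_k$. Since
$\delta_i\Phi_i\,\partial_iV\le\frac14|\Phi_i|^2(\partial_iV)^2+|\delta_i|^2$,
the derivative of $V$ along the system satisfies
\begin{equation}\label{eq.dissipation}
\dot V\le H_k[V]-V+|\delta|^2 .
\end{equation}

\begin{definition}{\em
A {\em stabilizing pair of order $k$} consists of a Lyapunov candidate $V$ on
$X_k$ and a smooth function $\alpha$ on $X_k$ with $\alpha(t,0)=0$, such that
\begin{enumerate}
\item[C1:] $H_k[V](t,y,\alpha(t,y))\le-c|y|^2$ near $y=0$, for some $c>0$;
\item[C2:] $H_k[V](t,y,\alpha(t,y))<0$ whenever $y\ne0$.
\end{enumerate}}
\end{definition}

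For $k=0$ the state space is a point, and $V=\alpha=0$ is such a pair. To raise
the order we use the next theorem, whose proof is given in Section 5. It applies
to every expression of the form
\begin{equation}\label{eq.general}
H[V](p,v)=\partial_tV(p)+h\big(p,v,V(p),\nabla V(p)\big),
\qquad p\in X_k,\quad v\in\rr,
\end{equation}
with a continuous function $h$, and in particular to $H_k$.

\begin{theorem}\label{T2}
Let $k\ge1$ and $r>0$, let $H$ have the form (\ref{eq.general}), and let $V$ and
$\nu$ be smooth functions on $X_k$. Suppose that
\begin{enumerate}
\item[(a)] $H[V](p,\nu(p))<0$ whenever $0<|y|\le2r$;
\item[(b)] for each $p$ with $|y|\ge2r$ there is $v\in\rr$ with $H[V](p,v)<0$.
\end{enumerate}
Then there are smooth functions $\tilde V$ and $\tilde\alpha$ on $X_k$ such that
\begin{enumerate}
\item[(i)] $\tilde V\ge V$ everywhere;
\item[(ii)] $\tilde V=V$ and $\tilde\alpha=\nu$ whenever $|y|\le r$;
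\item[(iii)] $H[\tilde V](p,\tilde\alpha(p))<0$ whenever $y\ne0$.
\end{enumerate}
\end{theorem}

{\bf Proof of Theorem \ref{T1}.} Let $(W,\alpha)$ be a stabilizing pair of order
$k$, where $0\le k<n$. In Steps 1--3 we construct a pair of order $k+1$.

{\em Step 1: a control Lyapunov function.} Put
\[
z=(x_1,\ldots,x_k),\qquad y=(z,x_{k+1}),\qquad e=x_{k+1}-\alpha(t,z),\qquad
V=W(t,z)+e^2 .
\]
The function $V$ is nonnegative and vanishes exactly for $y=0$. A bound on $V$
bounds $z$ and $e$, and hence $x_{k+1}$. So $V$ is a Lyapunov candidate on
$X_{k+1}$. Substitution into (\ref{eq.H}) gives
\begin{equation}\label{eq.identity}
H_{k+1}[V](t,y,v)=H_k[W](t,z,x_{k+1})+e\,\big(2f_{k+1}(t,y,v)+R(t,y)\big),
\end{equation}
where
\[
R=e\,(1+|\Phi_{k+1}|^2)-2\partial_t\alpha-\sum_{i=1}^k\partial_i\alpha\,
\big(2f_i+|\Phi_i|^2(\partial_iW-e\,\partial_i\alpha)\big)
\]
does not depend on $v$. If $e\ne0$, then (\ref{eq.identity}) is negative for
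some $v$, by A2. If $e=0$ and $y\ne0$, then $z\ne0$, and (\ref{eq.identity}) is
negative for every $v$, by C2. Thus hypothesis (b) holds for every $r>0$.

{\em Step 2: a local feedback.} The $C^1$ functions $e$, $\partial_t\alpha$,
$f_{k+1}(t,y,0)$, and $f_i$, $\partial_iW$ for $i\le k$, all vanish for $y=0$.
For $\partial_iW$ this is because $W$ has a minimum there. Hence these
functions, and therefore $R$, are $O(|y|)$ near $y=0$. Moreover
$|y|=O(|z|+|e|)$, and
\[
H_k[W](t,z,x_{k+1})-H_k[W](t,z,\alpha)
=\partial_kW\,\big(f_k(t,z,x_{k+1})-f_k(t,z,\alpha)\big)=O(|y|\,|e|)
\]
(for $k=0$ the left-hand side is zero). By (\ref{eq.identity}) and C1 there are
constants $C,C'>0$ such that, near $y=0$,
\begin{equation}\label{eq.zero}
H_{k+1}[V](t,y,0)\le-c|z|^2+C|e|(|z|+|e|)\le-\tfrac c2|z|^2+C'e^2 .
\end{equation}
By A1 and A3 there are $s\in\{-1,1\}$ and $b>0$ such that
$s\,\partial f_{k+1}/\partial v\ge b$ for all $t$ and all small $|y|$, $|v|$.
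Set
\[
\nu:=-\lambda s e,\qquad\mbox{where}\quad 2b\lambda=C'+\tfrac c2 .
\]
This function is smooth and $\nu(t,0)=0$. Near $y=0$ the mean value theorem
gives
\begin{equation}\label{eq.gain}
2e\,\big(f_{k+1}(t,y,\nu)-f_{k+1}(t,y,0)\big)\le-2b\lambda e^2 .
\end{equation}
Adding (\ref{eq.zero}) and (\ref{eq.gain}), we find $c',r>0$ such that
\begin{equation}\label{eq.local}
H_{k+1}[V](t,y,\nu(t,y))\le-\tfrac c2(|z|^2+e^2)\le-c'|y|^2
\qquad\mbox{for }|y|\le2r .
\end{equation}
Thus hypothesis (a) holds.

{\em Step 3: a global feedback.} Apply Theorem~\ref{T2} to $H_{k+1}$, $V$ and
$\nu$. By (i) and (ii), $\tilde V$ is a Lyapunov candidate and
$\tilde\alpha(t,0)=0$. Condition C1 follows from (ii) and (\ref{eq.local}), and
C2 is (iii). So $(\tilde V,\tilde\alpha)$ is a stabilizing pair of order $k+1$.

{\em Step 4: the ISS estimate.} By induction there is a stabilizing pair
$(V,u)$ of order $n$. We take $u$ as the feedback. By C1, C2 and
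(\ref{eq.dissipation}), $\dot V\le-V+|\delta|^2$ almost everywhere along each
closed-loop solution. Integrating and using (\ref{eq.bounds}), we get
\[
a_1(|x(t)|)\le\exp(t_0-t)\,a_2(|\xi|)+\|\delta\|_{t_0}^2 .
\]
The solution is therefore bounded and exists for all $t\ge t_0$. It satisfies
(\ref{eq.iss}) with $\beta(s,t)=a_1^{-1}(2\exp(-t)\,a_2(s))$ and
$\gamma(s)=a_1^{-1}(2s^2)$. \proofend

{\bf Remark.} Suppose that $x_i\in\rr^{m_i}$ and that the $\Phi_i$ are matrices.
Let the map in A2 be onto $\rr^{m_i}$, and let the derivative in A3 have rank
$m_i$. Read the products above as scalar or matrix products, and $|\Phi_i|$ as
the operator norm. The only change is in the definition of $\nu$. Replace $s$ by
a smooth $T$-periodic matrix $B(t)$ uniformly close to $A^\top(AA^\top)^{-1}$,
where $A(t)=\frac{\partial f_{k+1}}{\partial v}(t,0,0)$. For small $|y|$, $|v|$
the matrix $\frac{\partial f_{k+1}}{\partial v}B$ is then within $\frac12$ of
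the identity, so (\ref{eq.gain}) holds with $b=\frac12$. The proof of
Theorem~\ref{T2} applies to vector $v$ as written.

\section{PROOF OF THEOREM 2}

We first construct a switch $\chi$ and a correction $P$. The correction is small
together with its gradient in $y$. It never grows quickly in time, and it falls
quickly wherever the switch is between its two positions.

\begin{lemma}\label{L1}
Let $K\subset U\subset X_k$, with $K$ compact and $U$ open, and let $\eps>0$.
There are smooth functions $\chi:X_k\to[0,1]$ and $P:X_k\to[0,\eps]$, with
compact supports in $U$, such that $\chi=1$ on $K$ and
\[
|\nabla P|\le\eps,\quad\partial_tP\le\eps\quad\mbox{everywhere},\qquad\quad
\partial_tP\le-1/\eps\quad\mbox{wherever }0<\chi<1 .
\]
\end{lemma}

{\bf Proof.} Take smooth functions $\rho,\psi:X_k\to[0,1]$ with compact supports
in $U$, such that $\rho=1$ on $K$ and $\psi=1$ on the support of $\rho$.

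Choose a {\em sawtooth}: a smooth $1$-periodic function $\sigma\ge0$ on $\rr$
with
\[
\sigma'\le\eps/3,\qquad\sigma'(0)<-\eps-1/\eps .
\]
For instance, take a nonnegative primitive of $\frac\eps3(1-g)$, where $g\ge0$
is smooth and $1$-periodic, has mean $1$, and is large enough at $0$. By
continuity, there is $\eta>0$ such that $\sigma'<-\eps-1/\eps$ on the set
$I:=\zz+[-\eta,\eta]$.

Next choose a {\em staircase}: let $S$ be the convolution of the integer part
function with a smooth probability density supported in $[-\eta,\eta]$. Then $S$
is smooth and nondecreasing, $S(\theta+1)=S(\theta)+1$, and $S(\theta)\in\zz$
for $\theta\notin I$.

For $\omega>0$ with $\omega T\in\nn$, put $\theta_0=\omega t$,
$\theta_1=\omega t+\rho(t,y)$ and
\begin{equation}\label{eq.formula}
\chi:=S(\theta_1)-S(\theta_0),\qquad
P:=\frac{\psi}{\omega}\,\big(\sigma(\theta_1)+\sigma(\theta_0)\big).
\end{equation}
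Both functions are smooth and $T$-periodic, and $P\ge0$. Since $0\le\rho\le1$,
we have $0\le\chi\le1$, with $\chi=0$ where $\rho=0$ and $\chi=1$ where
$\rho=1$. In particular, both supports lie in the support of $\psi$. As
$\omega\to\infty$ we have, uniformly on $X_k$,
\[
P=O(1/\omega),\qquad\nabla P=O(1/\omega),\qquad
\partial_tP=\psi\,\big(\sigma'(\theta_1)+\sigma'(\theta_0)\big)+O(1/\omega).
\]
Fix $\omega$ so large that the three terms $O(1/\omega)$ are at most $\eps/3$ in
norm. Then $P$, $|\nabla P|$ and $\partial_tP$ are at most $\eps$.

Finally, let $0<\chi<1$ at some point. There $\rho>0$, so $\psi=1$. Since $\chi$
is not an integer, at least one of $\theta_0,\theta_1$ lies in $I$. Hence
$\partial_tP\le(-\eps-1/\eps)+\eps/3+\eps/3<-1/\eps$. \proofend

{\bf Proof of Theorem \ref{T2}.} {\em Step 1: the patches.} By (b) and
continuity, each point with $|y|\ge2r$ is the center of an open ball of radius
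less than $r$ on whose closure $H[V](\cdot,v)<0$ for some constant $v$. For
$q=2,3,\ldots$, choose finitely many of these balls, with centers in the compact
shell $\{qr\le|y|\le(q+1)r\}$, so that the concentric closed balls of half the
radius cover the shell. Number all the chosen balls as $U_1,U_2,\ldots$, with
half-radius balls $K_j\subset U_j$ and constants $v_j$. Each $\overline U_j$ is
a compact subset of $\{|y|>r\}$, and every compact set meets only finitely many
$\overline U_j$. The compact sets
\[
D_j:=\{r\le|y|\le2r\}\cup K_1\cup\ldots\cup K_j,\qquad j\ge0,
\]
have union $\{|y|\ge r\}$.

{\em Step 2: adding one patch.} We construct smooth functions $V_j$ and
$\alpha_j$, $j\ge0$, such that
\begin{align}
H[V_j](p,v_l)&<0\qquad\mbox{for all }l\ge1\mbox{ and }p\in\overline U_l,
\label{eq.A}\\
H[V_j](p,\alpha_j(p))&<0\qquad\mbox{for all }p\in D_j .\label{eq.B}
\end{align}
By Step 1 and (a), we may start with $V_0=V$ and $\alpha_0=\nu$. Suppose that
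$V_{j-1}$ and $\alpha_{j-1}$ have been found. Take $\chi$ and $P$ from
Lemma~\ref{L1} for $K_j\subset U_j$, with $\eps$ to be chosen, and put
\begin{equation}\label{eq.update}
V_j:=V_{j-1}+P,\qquad\alpha_j:=(1-\chi)\,\alpha_{j-1}+\chi\,v_j .
\end{equation}
Nothing changes outside a compact subset of $U_j$, and
$D_j\setminus U_j\subset D_{j-1}$. So (\ref{eq.A}) and (\ref{eq.B}) need to be
checked only for $p\in U_j$.

The set $\overline U_j$ is compact and meets only finitely many $\overline U_l$.
Hence there are positive constants $M$, $L$, $m$, {\em independent of $\eps$},
such that
\begin{itemize}
\item $|\alpha_{j-1}|\le M$ on $\overline U_j$, and $|v_l|\le M$ whenever
$\overline U_l$ meets $\overline U_j$; thus also $|\alpha_j|\le M$ on
$\overline U_j$;
\item $H[V_{j-1}]\le L$ on the set $Q:=\overline U_j\times\{|v|\le M\}$;
\item at points of $\overline U_j$, inequalities (\ref{eq.A}) and (\ref{eq.B})
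for the index $j-1$ hold with ``$\le-2m$'' in place of ``$<0$''.
\end{itemize}
The function $h$ in (\ref{eq.general}) is uniformly continuous on compact sets,
and $|P|,|\nabla P|\le\eps$. Therefore, for all small $\eps$,
\begin{equation}\label{eq.perturb}
H[V_j]\le H[V_{j-1}]+\partial_tP+m\qquad\mbox{on }Q .
\end{equation}
Fix such an $\eps$ with $\eps<m$ and $1/\eps>L+m$. Since $\partial_tP\le\eps$,
we get
\begin{equation}\label{eq.margin}
H[V_j]<H[V_{j-1}]+2m\qquad\mbox{on }Q,
\end{equation}
which proves (\ref{eq.A}). To prove (\ref{eq.B}), let $p\in D_j\cap U_j$. There
are three cases.

1) $\chi(p)=1$. Then $\alpha_j(p)=v_j$, and (\ref{eq.B}) is (\ref{eq.A}) with
$l=j$.

2) $\chi(p)=0$. Then $p\notin K_j$, so $p\in D_{j-1}$, and
$\alpha_j(p)=\alpha_{j-1}(p)$. Hence (\ref{eq.B}) follows from
(\ref{eq.margin}) and the choice of $m$.

3) $0<\chi(p)<1$. Then $\partial_tP(p)\le-1/\eps$, and (\ref{eq.perturb}) gives
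$H[V_j](p,\alpha_j(p))\le L-1/\eps+m<0$.

{\em Step 3: the limit.} A bounded open set meets only finitely many $U_j$, so
on it the sequences $V_j$ and $\alpha_j$ are eventually independent of $j$.
Their limits $\tilde V$ and $\tilde\alpha$ are therefore smooth on $X_k$.
Property (i) holds because every correction in (\ref{eq.update}) is nonnegative.
The $\overline U_j$ form a locally finite family in $\{|y|>r\}$, so
$\tilde V=V$ and $\tilde\alpha=\nu$ on a neighborhood of $\{|y|\le r\}$. This
gives (ii) and, by (a), it gives (iii) for $0<|y|\le r$. For $|y|\ge r$,
property (iii) follows from (\ref{eq.B}) with $j$ large. Theorem~\ref{T2} is
proved, and with it Theorem~\ref{T1}. \proofend

\end{document}
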